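# Empirical Metastability of the Langevin Algorithm: Constant Step Sizes and Sharp Escape Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the discrete-time Langevin algorithm takes to pass from one local minimum of a non-convex empirical risk to another. The empirical metastability theorem of Tzen, Liang and Raginsky (2018) bounds this time from below, but needs a step size $\eta$ inversely proportional to the time horizon. We first show that their conclusion holds for every $\eta\le 1/M$, where $M$ is the smoothness constant.

We then identify both timescales at large inverse temperature $\beta$. From any initial point, the algorithm settles at a local minimum within $O(\eta^{-1}\log\beta)$ iterations. Its escape time obeys an Eyring–Kramers law, with the exact prefactor and an exponential limit distribution, whenever $\beta\eta^3\to0$. The barrier in this law is lower than that of the diffusion by $\frac{\eta^2}{6}\int\|\ddot\gamma\|^2dt$, where $\gamma$ is the gradient flow line from the saddle to the minimum. Under our nondegeneracy assumptions, the classical Eyring–Kramers formula is therefore valid for the algorithm if and only if $\beta\eta^2\to0$.

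## 1. Introduction and informal statement of results

Given a sample $Z_1,\dots,Z_n$ and a loss $f$, consider minimizing the empirical risk
$$F(w):=\frac1n\sum_{i=1}^n f(w,Z_i),\qquad w\in\mathbb R^d .$$
When $F$ has several local minima, a common method is the *Langevin algorithm*
$$W_{k+1}=W_k-\eta\nabla F(W_k)+\sqrt{2\eta/\beta}\,\xi_k,\qquad \xi_k\overset{\rm i.i.d.}{\sim}\mathcal N(0,I_d). \tag{1.1}$$
It is the Euler scheme for the diffusion $dX_t=-\nabla F(X_t)dt+\sqrt{2/\beta}\,dB_t$, whose behavior at low temperature is known precisely. Suppose that two minima are separated by a saddle $s$, which lies at height $\Delta$ above the minimum $\bar w$ and has negative Hessian eigenvalue $-\lambda_s$. The mean time the diffusion needs to cross from $\bar w$ is given by the Eyring–Kramers law (Bovier et al., 2004):
$$(1+o(1))\,\frac{2\pi}{\lambda_s}\sqrt{\frac{|\det\nabla^2F(s)|}{\det\nabla^2F(\bar w)}}\;e^{\beta\Delta}. \tag{1.2}$$

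For the algorithm, Tzen, Liang and Raginsky (2018) proved a dichotomy. Either the iterates leave a shrinking neighborhood of $\bar w$ before a short recurrence time, or they remain near $\bar w$ up to a prescribed time $T_{\rm esc}$. Their proof couples the whole trajectory to the diffusion. This requires $\eta=O(1/(\beta T_{\rm esc}))$, so exponentially long horizons force exponentially small steps. The theorem also does not say that the iterates settle anywhere, or when they actually escape.

We address all three points.

1. A stronger form of the dichotomy holds, with explicit constants, for every $\eta\le1/M$ (Theorem 1).
2. On a Morse landscape, the iterates settle at some local minimum in time $k\eta=O(\log\beta)$ (Theorem 2).
3. The mean transition time of the algorithm is (1.2) multiplied by $e^{-\beta\eta^2J}$, for an explicit $J>0$, provided $\beta\eta^3\to0$. For small constant step sizes, the barrier is $\Delta-\eta^2J+O(\eta^3)$ (Theorem 3).

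The third statement is the main result. It shows that (1.2) describes the algorithm exactly when $\eta=o(\beta^{-1/2})$.

The closest continuation of the work of Tzen et al. is by Gao, Gürbüzbalaban and Zhu (2020). They extend the dichotomy to underdamped and non-reversible schemes, again with steps that shrink with the horizon. They also compare discrete and continuous mean exit times when $\eta$ is below an unquantified threshold depending on $\beta$. For convex potentials, concentration at constant step size is studied by Altschuler and Talwar (2022).

Large deviation methods apply directly in discrete time (Kifer, 1990; Berglund, 2023). Azizian et al. (2025) use them to find the global convergence time of SGD with general noise. These methods give transition times on the logarithmic scale, without prefactors. Sharp prefactors are known for random walks with an explicit invariant measure (Bony, Hérau and Michel, 2015; Landim and Seo, 2018). They are also known for several non-reversible diffusions (Lee and Seo, 2022; Wang and Zhu, 2026), including a recent proof, in arXiv:2612.22087, of the non-Gibbsian formula of Bouchet and Reygner (2016). These results do not cover (1.1), which is in general not reversible and has no explicit invariant measure.

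In physics, escape rates of one-dimensional noisy maps have been computed by formal WKB and path-integral methods (Reimann and Talkner, 1991, 1995; Demaeyer and Gaspard, 2013). That discreteness changes the barrier is known from that work. To our knowledge, Theorem 3 is the first rigorous Eyring–Kramers law for (1.1) with a quantified step size.

### 1.1 Method of analysis: an outline

We never compare the algorithm with the diffusion. For Theorems 1 and 2, we use the standard device of subtracting a Gaussian autoregression, which turns (1.1) into gradient descent with a small error in the gradient. The autoregression is controlled by the blockwise martingale argument of Berglund and Gentz (2003), as in Tzen et al. Near saddles, we combine the thin-region argument of Jin et al. (2017) with a density bound that is uniform in $\eta$. For diffusions, logarithmic exit times from saddles go back to Kifer (1981).

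For Theorem 3, we use the fact that (1.1) satisfies detailed balance for the energy $F-\frac\eta4\|\nabla F\|^2$, up to the error of the trapezoidal rule. This is a rewriting of the acceptance ratio of the Metropolis-adjusted algorithm (Roberts and Tweedie, 1996). Katsoulakis, Pantazis and Rey-Bellet (2014) use the same defect to study entropy production.

Reversing time then expresses the exponentially small density at a saddle as an expectation over *typical* descending paths. The trapezoidal errors accumulated along such a path produce the factor $e^{\beta\eta^2J}$. We finish with the flux-over-population method of Kramers (1940), measuring the flux with a test function in the spirit of Lee and Seo (2022).

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|y\|_H^2:=\langle y,Hy\rangle$, and $\mathsf B(v,r)$ for a closed Euclidean ball. The standard normal distribution function is $\Phi$. The law of (1.1) started from a point $x$ or a distribution $\nu$ is $\mathbf P_x$ or $\mathbf P_\nu$. We abbreviate $g_k:=\nabla F(W_k)$ and $\zeta_k:=\sqrt{2\eta/\beta}\,\xi_k$.

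From Section 4 on, we assume $\eta\le\eta_0$ and $\beta\ge\beta_0$, with $\eta_0$ small and $\beta_0$ large. Positive constants $c,C$ may depend on $F$, $d$ and fixed radii, but not on $\eta$, $\beta$ or $k$. Terms $o(1)$ vanish as $\beta\to\infty$, uniformly in $\eta\in(0,\eta_0]$ unless a regime for $\eta$ is specified.

## 2. Main results

The sample is fixed, and all probabilities refer to the Gaussian noise. Our assumptions are as follows.

**(A.1)** $F$ is $C^2$, its gradient is $M$-Lipschitz, and its Hessian is $L$-Lipschitz.

**(A.2)** $F$ is dissipative: $\langle w,\nabla F(w)\rangle\ge m_0\|w\|^2-b_0$ for some $m_0>0$ and $b_0\ge0$.

**(A.3)** The Hessian of $F$ is invertible at every critical point.

The first two follow from the assumptions of Tzen et al. In their setting, the third holds with high probability when the population risk is strongly Morse and $n$ is large (Mei, Bai and Montanari, 2018).

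### 2.1 Empirical metastability with a constant step size

**Theorem 1.** *Assume (A.1). Let $\bar w$ be a local minimum with $H:=\nabla^2F(\bar w)\succeq mI$, $m>0$, and put $r_*:=m^{3/2}/(2L)$. Fix $\delta\in(0,1)$, $T>0$ and $\varepsilon\in(0,r_*]$. Suppose that*
$$\eta\le\frac1M,\qquad \beta\ge\frac{288}{\varepsilon^2}\Big(d+\log\frac{1+2MT}{\delta}\Big).$$
*Then, from any initial point and with probability at least $1-\delta$, the following holds for all $0\le j\le k\le T/\eta$:*
$$\|W_j-\bar w\|_H\le r_*\quad\Longrightarrow\quad\|W_k-\bar w\|_H\le\varepsilon+e^{-m\eta(k-j)/4}\|W_j-\bar w\|_H .$$

**Remark.** This contains the dichotomy of Tzen et al., in which $\varepsilon<8r$ and $T_{\rm rec}=\frac2m\log\frac{8r}\varepsilon$. If their first alternative fails, then at $j=\lfloor T_{\rm rec}/\eta\rfloor$ we have
$$\|W_j-\bar w\|_H<\tfrac12(\varepsilon+re^{-mj\eta})<\tfrac34\varepsilon.$$
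Theorem 1, applied with $\varepsilon/4$ and $T=T_{\rm esc}$, gives their second alternative. For $MT_{\rm esc}\ge1$, our condition on $\beta$ is no stronger than theirs up to an absolute constant. The admissible radius grows from order $m^2/(L\sqrt M)$ to order $m^{3/2}/L$. The step size no longer depends on $T_{\rm esc}$, $\beta$, $\delta$, $\varepsilon$ or $d$.

### 2.2 Fast recurrence from any initial point

**Theorem 2.** *Assume (A.1)–(A.3). For every $R>0$ there are $C,\eta_0,\beta_0>0$ with the following property. If $\eta\le\eta_0$, $\beta\ge\beta_0$ and $\|W_0\|\le R$, then with probability at least $1-\beta^{-2}$ there is a local minimum $v$ such that*
$$\|W_k-v\|\le C\sqrt{\beta^{-1}\log\beta}\qquad\text{whenever } C\log\beta\le k\eta\le\beta .$$

### 2.3 The escape time

Suppose that $F$ has at least two local minima. Fix one of them, $\bar w$, with Hessian $H$, and normalize $F(\bar w)=0$. The *barrier* $\Delta$ is the supremum of those $u>0$ for which the component of $\{F<u\}$ containing $\bar w$ contains no other local minimum. The *valley* $\mathcal V$ is this component for $u=\Delta$. Its closure contains no other local minimum.

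A *gate* is a critical point $s$ with $F(s)=\Delta$ and the following two properties. Its Hessian $H_s$ has exactly one negative eigenvalue $-\lambda_s$. The corresponding unit eigenvector $e_s$ can be oriented so that $s-te_s\in\mathcal V$ and $s+te_s\notin\mathcal V$ for all small $t>0$.

Near a gate, a point $x$ of $\{F<\Delta\}$ belongs to $\mathcal V$ exactly when $\langle x-s,e_s\rangle<0$. The set $\mathcal S$ of gates is finite and nonempty (see Appendix C). Let $\gamma_s:\mathbb R\to\mathcal V$ be the solution of $\dot\gamma=-\nabla F(\gamma)$ with $\gamma_s(-\infty)=s$. It is unique up to a time shift. For the finer statements we also assume:

**(A.4)** $F$ is $C^4$, and $\gamma_s(+\infty)=\bar w$ for every gate $s$.

The second condition only excludes a flow line running from a gate into another saddle. Define
$$c_s:=\frac{\lambda_s}{2\pi}\sqrt{\frac{\det H}{|\det H_s|}},\qquad J_s:=\frac16\int_{\mathbb R}\|\ddot\gamma_s(t)\|^2dt,\qquad J:=\max_{s\in\mathcal S}J_s,$$
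$$\Lambda_0:=\sum_{s\in\mathcal S}c_se^{-\beta\Delta},\qquad\Lambda:=\sum_{s\in\mathcal S}c_se^{-\beta(\Delta-\eta^2J_s)} .$$
Since $\dot\gamma_s$ is nonzero and decays exponentially at both ends, $0<J_s<\infty$.

Finally, fix $\varepsilon>0$ smaller than the distance from $\overline{\mathcal V}$ to the other local minima. Let $\tau$ be the first $k\ge0$ at which $W_k$ is within distance $\varepsilon$ of one of them.

**Theorem 3.** *Assume (A.1)–(A.3). The following hold uniformly for $w$ in compact subsets of $\mathcal V$.*

*(a) If $\beta\to\infty$ and $\beta\eta^2\to0$, then $\Lambda_0\eta\tau$ converges under $\mathbf P_w$ to the exponential law of mean one, and $\Lambda_0\eta\,\mathbf E_w\tau\to1$.*

*(b) Assume also (A.4). If $\beta\to\infty$ and $\beta\eta^3\to0$, then the same conclusions hold with $\Lambda$ in place of $\Lambda_0$.*

*(c) Assume also (A.4). There are $C,\eta_0,\beta_0>0$ such that, for all $\eta\le\eta_0$ and $\beta\ge\beta_0$,*
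$$\big|\log(\eta\,\mathbf E_w\tau)-\beta(\Delta-\eta^2J)\big|\le C(\beta\eta^3+\log\beta).$$

**Corollary 4.** *Assume (A.1)–(A.4) and fix $w\in\mathcal V$. There is $\eta_1>0$ such that, for any choice of $\eta=\eta(\beta)\le\eta_1$, the classical formula $\Lambda_0\eta\,\mathbf E_w\tau\to1$ holds as $\beta\to\infty$ if and only if $\beta\eta^2\to0$.*

*Proof.* Sufficiency is part (a). Suppose that $\beta\eta^2\ge c$ along a subsequence. If $\beta\eta^3\to0$ along a further subsequence, part (b) gives
$$\Lambda_0\eta\,\mathbf E_w\tau\sim\Lambda_0/\Lambda\le e^{-c\min_sJ_s}<1.$$
Otherwise $\beta\eta^2\ge c'\beta^{1/3}$. For $\eta_1\le\eta_0\wedge J/(2C)$, part (c) then gives $\Lambda_0\eta\,\mathbf E_w\tau\to0$. ∎

**Remark.** Take $F(w)=(w^2-1)^2/4$, modified far from the origin to grow quadratically. Then $J=\frac16\int_0^1|F'|(F'')^2dw=\frac1{48}$, so
$$\eta\,\mathbf E_{1}\tau\sim\sqrt2\,\pi\exp\Big(\frac\beta4-\frac{\beta\eta^2}{48}\Big)\qquad\text{when }\beta\eta^3\to0.$$

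**Remark.** Unlike Theorem 1, Theorems 2 and 3 concern a fixed landscape, and we do not track the dependence of their constants on $d$. We do not identify the prefactor when $\beta\eta^3$ stays bounded away from zero.

## 3. Proof of Theorem 1

### 3.1 Preliminaries: a maximal inequality

Let $0\prec H\preceq MI$ and $\eta\le1/M$. Define
$$Y_0=0,\qquad Y_{k+1}=(I-\eta H)Y_k+\zeta_k. \tag{3.1}$$

**Lemma 5.** *For all $\theta,T>0$,*
$$\mathbf P\Big[\max_{k\le T/\eta}\|Y_k\|_H>\theta\Big]\le(1+2MT)\,2^{d/2}e^{-\beta\theta^2/32}.$$

*Proof.* Cover the indices $1\le k\le T/\eta$ by at most $1+2MT$ blocks of length $\lceil1/(2\eta M)\rceil$. On a block ending at $j$, the process $(I-\eta H)^{j-k}Y_k$ is a martingale with final value $Y_j$. Its $H$-norm is at least $\frac12\|Y_k\|_H$, because $(j-k)\eta M\le\frac12$.

The vector $H^{1/2}Y_j$ is centered Gaussian with covariance at most $\frac2\beta(2I-\eta H)^{-1}\preceq\frac2\beta I$. Hence $\mathbf E\exp(\beta\|Y_j\|_H^2/8)\le2^{d/2}$. Doob's inequality at level $\theta/2$ and a union bound over the blocks finish the proof. ∎

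### 3.2 Completing the proof

Put $\theta=\varepsilon/3$. By Lemma 5, with probability at least $1-\delta$ we have $\|Y_k\|_H\le\theta$ for all $k\le T/\eta$. We work on this event. The process $U_k:=W_k-\bar w-Y_k$ satisfies
$$U_{k+1}=(I-\eta H)U_k-\eta r_k,\qquad \|r_k\|\le\frac L2\|W_k-\bar w\|^2\le\frac L{2m}\|W_k-\bar w\|_H^2,$$
where $r_k:=g_k-H(W_k-\bar w)$. For $0<\eta\lambda\le1$, convexity of the square gives
$$\lambda\big((1-\eta\lambda)u-\eta r\big)^2\le(1-\eta\lambda)\lambda u^2+\eta r^2.$$
Summing over an eigenbasis of $H$, we get
$$\|U_{k+1}\|_H^2\le(1-\eta m)\|U_k\|_H^2+\eta\|r_k\|^2 .$$

Suppose that $\|W_j-\bar w\|_H\le r_*$ and that the asserted bound holds at the indices $j,\dots,k$. At each such index $i$ we have $\|W_i-\bar w\|_H\le2r_*$. Therefore
$$\|r_i\|^2\le\tfrac m4\|U_i+Y_i\|_H^2\le\tfrac m2\big(\|U_i\|_H^2+\theta^2\big),$$
and so $\|U_{i+1}\|_H^2\le(1-\frac{\eta m}2)\|U_i\|_H^2+\frac{\eta m}2\theta^2$. Iterating gives
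$$\|U_{k+1}\|_H\le e^{-m\eta(k+1-j)/4}\|U_j\|_H+\theta.$$
Replacing $U$ by $W-\bar w$ on both sides costs at most $2\theta$. This proves the bound at $k+1$ and completes the induction. ∎

## 4. Proof of Theorem 2

Under (A.1)–(A.3), $F$ has compact sublevel sets and finitely many critical points. Also, $\|\nabla F(x)\|$ is at least a constant times the distance from $x$ to the critical set. From now on, let $m$ be the smallest modulus of a Hessian eigenvalue at a critical point. Fix $r_0\le m^2/(4ML)$ such that the balls of radius $2r_0$ around the critical points are disjoint. Put $\ell:=\lceil1/\eta\rceil$.

### 4.1 Preliminaries: removing the noise

From now on, $Y$ is the process (3.1) with $H=I$, and $V_k:=W_k-Y_k$. Then
$$V_{k+1}=V_k-\eta(\nabla F(V_k)+b_k),\qquad\|b_k\|\le(M+1)\|Y_k\|.$$
For $0\le t\le\eta\le1/M$, smoothness gives
$$F\big(V_k-t(\nabla F(V_k)+b_k)\big)\le F(V_k)-\tfrac t2\|\nabla F(V_k)\|^2+\tfrac t2\|b_k\|^2. \tag{4.1}$$
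Let $G_\theta$ be the event that $\|Y_k\|\le\theta$ for all $k\le\beta/\eta$, and put $\theta_0:=12\sqrt{\beta^{-1}\log\beta}$. By Lemma 5,
$$\mathbf P[G_\theta^c]\le C\beta e^{-\beta\theta^2/32},\qquad\mathbf P[G_{\theta_0}^c]\le\beta^{-3}. \tag{4.2}$$
If $\theta$ is smaller than a suitable constant, two deterministic facts hold on $G_\theta$ for $j\le k\le\beta/\eta$.

**(D1)** If $v$ is a local minimum and $V_j\in\mathsf B(v,r_0)$, then $V_k\in\mathsf B(v,r_0)$ and
$$\|V_k-v\|\le e^{-m\eta(k-j)/2}\|V_j-v\|+C\theta.$$

Indeed, the gradient step is a $(1-\eta m/2)$-contraction on this ball, and the error per step is at most $C\eta\theta$.

**(D2)** There is $C_1$ such that, if $u$ is a critical value and $F(V_j)\le u-C_1\theta^2$, then $V_k$ and $V_j$ lie in the same component of $\{F<u\}$.

To see this, consider a segment $[V_i,V_{i+1}]$. If $\|\nabla F(V_i)\|\ge(M+1)\theta$, then $F\le F(V_i)$ on the segment by (4.1). Otherwise the segment lies within $C\theta$ of a critical point. For a suitable $C_1$, the values of $F$ on it are then within $C_1\theta^2/2$ of a critical value. For small $\theta$, the level $u-C_1\theta^2$ is farther than this from every critical value. In both cases the polygonal path cannot rise above that level.

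### 4.2 Leaving a saddle

The following lemma is proved in Appendix A.

**Lemma 6.** *For any initial law and any $k\ge\ell+1$, the density of $W_k$ is at most $C\beta^{d/2}$. If the initial density is $O(\beta^{d/2})$, such a bound holds for all $k\ge0$.*

**Lemma 7.** *Let $v$ be a critical point that is not a local minimum. For any initial law,*
$$\mathbf P\big[W_i\in\mathsf B(v,r_0)\text{ for all }i\le k\big]\le C\beta^{d/2}e^{-c\eta k}.$$

*Proof.* Let $H_v:=\nabla^2F(v)$ and $q(y):=-\langle y,H_vy\rangle$. Consider two trajectories driven by the same noise. While both are in the ball, their difference satisfies $y_{i+1}=(I-\eta H_i)y_i$, where $\|H_i\|\le M$ and $\|H_i-H_v\|\le Lr_0$. Hence
$$q(y_{i+1})\ge q(y_i)+\eta(2m^2-2MLr_0-\eta M^3)\|y_i\|^2\ge(1+\eta m^2/M)\,q(y_i).$$
Let $e$ be a unit eigenvector of $H_v$ with a negative eigenvalue. If $y_0=te$ and both trajectories stay in the ball for $j$ steps, then $mt^2(1+\eta m^2/M)^j\le4Mr_0^2$.

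So, for fixed noise, the set of starting points that stay for $j$ steps has width at most $Ce^{-c\eta j}$ along each line parallel to $e$. Its volume is therefore at most $Ce^{-c\eta j}$. Apply this to the noise from time $\ell+1$ on, which is independent of $W_{\ell+1}$, and use Lemma 6. For $k\le\ell+1$ the claim is trivial. ∎

### 4.3 Completing the proof

Choose $N_0=\lceil C\eta^{-1}\log\beta\rceil$ so that the bound in Lemma 7 with $k=N_0$ is at most $\beta^{-3}$. Let $I_0$ be a large integer constant. On $G_{\theta_0}$, summing (4.1) gives, for large $\beta$,
$$\eta\sum_{k<2I_0N_0}\|\nabla F(V_k)\|^2\le2(F(W_0)-\min F)+1\le C_R .$$
In one of the $I_0$ windows $[2jN_0,2(j+1)N_0)$, the corresponding sum is at most $C_R/I_0$.

We have $\|\nabla F(V_{i+1})\|\ge(1-\eta M)\|\nabla F(V_i)\|-C\eta\theta_0$, and hence
$$\|\nabla F(V_k)\|^2\le C\eta\sum_{i=k}^{k+\ell-1}\|\nabla F(V_i)\|^2+C\theta_0^2 .$$
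If $I_0$ is large enough, every $V_k$ with $2jN_0\le k\le(2j+1)N_0$ is therefore within $r_0/2$ of a critical point. The steps are shorter than $r_0$, so this is the same point $v$ throughout. Thus $W_k\in\mathsf B(v,r_0)$ on this half-window.

By Lemma 7 and a union bound over $j$ and $v$, the point $v$ is a local minimum outside an event of probability $C\beta^{-3}$. Now (D1) and (4.2) give the theorem. ∎

## 5. Proof of Theorem 3

Put $\kappa:=\beta\eta^2$. We treat the three parts together by the following convention.

- In part (a), set $\alpha:=\kappa$ and replace every $J_s$ by $0$, so that $\Lambda=\Lambda_0$.
- In parts (b) and (c), set $\alpha:=\beta\eta^3+\sqrt{\beta\eta^3}$.

Thus $\alpha\to0$ and $\eta\to0$ in both (a) and (b). We also put $J_{\bar w}:=0$.

### 5.1 Preliminaries: localization and relaxation

Dissipativity gives $\mathbf E_x\|W_1\|^2\le(1-m_0\eta)\|x\|^2+C\eta$. With $\Psi(x):=1+\|x\|^2$, it follows that
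$$\mathbf E_x\Psi(W_k)\le e^{-m_0\eta k}\Psi(x)+C_2. \tag{5.1}$$

By Lemma 5, with probability $1-o(1)$ we have $\|Y_k\|^2\le32(\Delta+2)$ for all $k\eta\le e^{\beta(\Delta+1)}$. On this event, (4.1) shows that $F(V_k)$ can increase only when $V_k$ lies in a fixed bounded set. A path started in $\mathsf B(\bar w,1)$ then stays in a fixed ball.

Choose $R$ with $R^2\ge4C_2$ so that $\{\|x\|<R\}$ contains this ball and $\overline{\mathcal V}$. Let $D$ be $\{\|x\|<R\}$ with the closed $\varepsilon$-balls around the other local minima removed. It is a bounded open neighborhood of $\overline{\mathcal V}$. Its exit time $\sigma$ satisfies $\sigma\le\tau$ and
$$\mathbf P_x\big[\sigma<\tau,\ \eta\sigma\le e^{\beta(\Delta+1)}\big]=o(1),\qquad x\in\mathsf B(\bar w,1). \tag{5.2}$$

Define
$$\mu(x):=\mathcal Z^{-1}\exp\Big(-\beta F(x)+\frac{\beta\eta}4\|\nabla F(x)\|^2\Big),\qquad A:=\mathsf B(\bar w,\theta_0),$$
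where $\mathcal Z$ makes $\nu(dx):=\mathbf 1_A(x)\mu(x)dx$ a probability measure. Put $H_\eta:=H-\eta H^2/2$. Since $\beta\theta_0^3\to0$, Taylor's formula shows that $\nu$ is within $o(1)$ of $\mathcal N(\bar w,\beta^{-1}H_\eta^{-1})$ in total variation, and that
$$\mathcal Z=(1+o(1))(2\pi/\beta)^{d/2}(\det H_\eta)^{-1/2}. \tag{5.3}$$

**Lemma 8.** *There is an integer $N$ of order $\eta^{-1}\log\beta$ such that the following hold uniformly over measurable $\psi:\mathbb R^d\to[0,1]$.*

*(i) For $\|x\|\le R$, we have $\mathbf E_x[\psi(W_N);\tau>N]\le\nu(\psi)+o(1)$.*

*(ii) For $x$ in a compact subset of $\mathcal V$, we have $\mathbf E_x[\psi(W_N);\sigma>N]=\nu(\psi)+o(1)$.*

*(iii) For $x=s+z/\sqrt\beta$, with $s\in\mathcal S$ and $z$ in a bounded set,*
$$\mathbf E_x[\psi(W_N);\sigma>N]=q_s(z)\nu(\psi)+o(1),\qquad q_s(z):=\Phi\Big(-\sqrt{\lambda_s(1+\eta\lambda_s/2)}\,\langle z,e_s\rangle\Big).$$

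*Proof.* For a critical point $v$, let $\hat W$ be the chain (1.1) for the quadratic Taylor polynomial of $F$ at $v$, with the same initial point. By the chain rule, the relative entropy of the law of $(\hat W_i)_{i\le k}$ with respect to that of $(W_i)_{i\le k}$ is at most
$$\frac{\beta\eta L^2}{16}\sum_{i<k}\mathbf E\|\hat W_i-v\|^4 .$$
By Pinsker's inequality, the two laws are within $o(1)$ in total variation if $k\eta=O(\log\beta)$ and these fourth moments are $O(\beta^{-4/3})$.

First take $v=\bar w$, an initial point $y\in\mathsf B(\bar w,\beta^{-1/3})$, and $N_2:=\lceil(m\eta)^{-1}\log\beta\rceil$. The moment condition holds. The variable $\hat W_{N_2}-\bar w$ is Gaussian, with mean $(I-\eta H)^{N_2}(y-\bar w)$ and covariance $\beta^{-1}H_\eta^{-1}(I-(I-\eta H)^{2N_2})$. Hence the law of $W_{N_2}$ under $\mathbf P_y$ is within $o(1)$ of $\nu$.

Let $N_1=\lceil C\eta^{-1}\log\beta\rceil$ with $C$ large, and put $N:=N_1+N_2$. By Theorem 2, with probability $1-o(1)$ the point $W_{N_1}$ is within $\beta^{-1/3}$ of a local minimum. If that minimum is not $\bar w$, then $\tau\le N_1$. If it is $\bar w$, the conditional law of $W_N$ is within $o(1)$ of $\nu$. This proves (i).

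In case (ii), (D2) keeps $V_k$ in $\mathcal V$ on $G_{\theta_0}$. Hence $\sigma>N$ and the minimum is $\bar w$, which proves (ii).

For (iii), take $v=s$ and write $\lambda=\lambda_s$, $e=e_s$. Let $k_1$ be the first integer with $(1+\eta\lambda)^{k_1}\ge\beta^{1/6}$. We may assume $k_1\le N_1$. We have
$$\langle\hat W_k-s,e\rangle=\beta^{-1/2}(1+\eta\lambda)^k\big(\langle z,e\rangle+\Xi_k\big),$$
where $\Xi_k$ is a centered Gaussian martingale with
$$\operatorname{Var}\Xi_k=\frac{1-(1+\eta\lambda)^{-2k}}{\lambda(1+\eta\lambda/2)}.$$
The components orthogonal to $e$ have fourth moments $O(\beta^{-2})$. By Lemma 5, they remain $O(\theta_0)$ up to time $k_1$ with probability $1-o(1)$. In particular, the comparison with $W$ applies up to time $k_1$.

Put $t:=\langle W_{k_1}-s,e\rangle$. It follows that $\mathbf P_x[t<0]=q_s(z)+o(1)$. Moreover, with probability $1-o(1)$, the event $G_{\theta_0}$ holds, the path stays within $o(1)$ of $s$ up to time $k_1$, and
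$$V_{k_1}=s+te+O(\theta_0),\qquad|t|\ge\beta^{-2/5}.$$
Then $F(V_{k_1})\le\Delta-ct^2\le\Delta-C_1\theta_0^2$, so (D2) applies. If $t<0$, then $V$ stays in $\mathcal V$, so $\sigma>N$ and the minimum reached is $\bar w$. If $t>0$, then $V$ stays outside $\mathcal V$, so another minimum is reached and $\sigma\le N_1$. Conditioning at time $N_1$ gives (iii). ∎

### 5.2 A time-reversal argument

Let $p(x,y)$ be the transition density of (1.1). Up to an additive constant,
$$-\beta^{-1}\log\big(\mu(x)p(x,y)\big)=F(x)+\frac{\|y-x\|^2}{4\eta}+\frac12\langle\nabla F(x),y-x\rangle .$$
Therefore $\mu(y)p(y,x)=\mu(x)p(x,y)e^{\beta\mathcal E(x,y)}$, where
$$\mathcal E(x,y):=F(x)-F(y)+\tfrac12\langle\nabla F(x)+\nabla F(y),y-x\rangle .$$

Let $\rho_k$ be the density of $W_k$ on the event $\{\sigma>k\}$ under $\mathbf P_\nu$. Put
$$h_k:=\rho_k/\mu,\qquad p_k:=\mathbf P_\nu[\sigma>k],\qquad S_j:=\beta\sum_{i<j}\mathcal E(W_i,W_{i+1}).$$
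Then $h_0=\mathbf 1_A$ and
$$h_{k+1}(x)=\mathbf 1_D(x)\int p(x,y)e^{\beta\mathcal E(x,y)}h_k(y)\,dy.$$
So $e^{S_j}h_{k-j}(W_j)\mathbf 1\{j<\sigma\}$, for $0\le j\le k$, is a martingale under $\mathbf P_x$. For $x\in D$ and any stopping time $\iota\le k$, we obtain
$$h_k(x)=\mathbf E_x\big[e^{S_\iota}h_{k-\iota}(W_\iota);\ \iota<\sigma\big]. \tag{5.4}$$

To control the weight, let $A_0:=\mathsf B(\bar w,R_0\beta^{-1/2})\subset A$, where $R_0$ is a large constant. Define
$$\omega:=\sigma\wedge\min\{j\ge N:W_j\in A_0\},\qquad S^*:=\max\{|S_j|:j\le\omega,\ j<\sigma\}.$$
The next lemma is proved in Appendix B.

**Lemma 9.** *(i) For $x\in D$ and $t\ge0$, we have $\mathbf P_x[\eta\omega>t]\le\beta^Ce^{-ct}$ and $\mathbf E_xe^{2S^*}\le Ce^{C_3\kappa}$.*

*(ii) Fix $K\ge1$ and put $\theta:=K(\eta+\theta_0)$. Let $v\in\mathcal S\cup\{\bar w\}$ and $x\in\mathsf B(v,\theta)$. There is a random variable $\mathcal R\ge0$ with $\mathbf E_xe^{\mathcal R}\le(1+o(1))e^{C\alpha}$ such that, outside the event $\mathcal B:=G_\theta^c\cup\{\eta\omega>\beta\}$,*
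$$|S_j-\kappa J_v|\le\mathcal R\qquad\text{whenever }j\le\omega,\ j<\sigma\text{ and }W_j\in\mathsf B(\bar w,\theta).$$
*In (ii), the constants $C,\eta_0,\beta_0$ may depend on $K$.*

We take $K^2\ge32C_3$ and $K^2\ge2C_3/c_4$. Here $c_4$ is the constant of Lemma 11 below, which does not depend on $K$. We then decrease $\eta_0$ as needed. By (4.2) and Lemma 9(i), $\mathbf P_x[\mathcal B]\le\beta^{-2}e^{-C_3\kappa}$. The Cauchy–Schwarz inequality gives
$$\mathbf E_x[e^{S^*};\mathcal B]\le C/\beta. \tag{5.5}$$

### 5.3 The density near a gate

**Proposition 10.** *The following hold uniformly in $k$.*

*(i) On $D$, we have $h_k\le Ce^{C_3\kappa}$. On $\mathsf B(v,\theta)$ with $v\in\mathcal S\cup\{\bar w\}$, we have $h_k\le Ce^{\kappa J_v+C\alpha}$.*

*(ii) If $\alpha\to0$, $k\ge2N$, $s\in\mathcal S$ and $z$ stays bounded, then*
$$e^{-\kappa J_s}h_k(s+z/\sqrt\beta)=q_s(z)p_k+o(1).$$

*(iii) Fix $\delta>0$. If $\beta$ is large, $k\ge2N$, $p_k\ge\delta$, $s\in\mathcal S$ and $\|z\|\le1$, then*
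$$h_k(s+z/\sqrt\beta)\ge c\,\delta\,\beta^{-1}e^{\kappa J_s-C\alpha}.$$

*Proof.* (i) By Lemma 6, $\rho_j\le C\beta^{d/2}$ for all $j$. Since $\mu\ge c\beta^{d/2}$ on $A_0$, we get $h_j\le C$ there. Apply (5.4) with $\iota:=k\wedge\min\{j\ge0:W_j\in A_0\}$. On $\{\iota<\sigma\}$ we have $\iota\le\omega$. Using also $h_0=\mathbf 1_A$, we have $h_{k-\iota}(W_\iota)\le C\mathbf 1_A(W_\iota)$. The first bound now follows from Lemma 9(i), and the second from Lemma 9(ii) and (5.5).

Before proving (ii) and (iii), we show that, uniformly in $j\ge N$,
$$\nu(h_j\wedge1),\quad\nu(h_j),\quad p_{j+N}\qquad\text{all equal }p_j+o(1). \tag{5.6}$$
Lemma 8(i), applied from time $j-N$, gives $\int\rho_j\psi\le\nu(\psi)+o(1)$ for all $0\le\psi\le1$. Taking $\psi=\mathbf 1\{\rho_j>\mu\mathbf 1_A\}$ yields $\nu(h_j\wedge1)\ge p_j-o(1)$. Clearly $\nu(h_j\wedge1)\le\nu(h_j)\le p_j$. Finally, $p_j\ge p_{j+N}\ge(1-o(1))\nu(h_j)$ by Lemma 8(ii). This proves (5.6).

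(ii) Put $x=s+z/\sqrt\beta$. Apply (5.4) with $\iota:=k\wedge\min\{j\ge N:W_j\in\mathsf B(\bar w,\theta)\}$. Again $\iota\le\omega$ on $\{\iota<\sigma\}$. By part (i), $h_{k-\iota}(W_\iota)$ is bounded by a constant, and it vanishes unless $W_\iota\in\mathsf B(\bar w,\theta)$. Since $\mathbf E_x(e^{\mathcal R}-1)=o(1)$, Lemma 9(ii) and (5.5) give
$$e^{-\kappa J_s}h_k(x)=\mathbf E_x[h_{k-\iota}(W_\iota);\iota<\sigma]+o(1).$$
By Lemma 8(i), the event $\{\sigma>N,\ W_N\notin A\}$ has probability $o(1)$. The right side therefore equals
$$\mathbf E_x[(h_{k-N}\mathbf 1_A)(W_N);\sigma>N]+o(1).$$
Lemma 8(iii) and (5.6) complete the proof.

(iii) Put $\psi:=(h_{k-N}\wedge1)\mathbf 1_A$. By Lemma 8(iii) and (5.6), $\mathbf E_x[\psi(W_N);\sigma>N]\ge c\delta$. The events $\mathcal B$ and $\{\mathcal R>C\alpha+\log\beta\}$ have probability $o(1)$. Outside them, $e^{S_N}\ge\beta^{-1}e^{\kappa J_s-C\alpha}$ whenever $\sigma>N$ and $W_N\in A$. Now apply (5.4) with $\iota=N$. ∎

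### 5.4 The flux through the gates

Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Write $P\chi(x):=\mathbf E_x\chi(W_1)$. Appendix C proves the following.

**Lemma 11.** *There is a smooth function $\varphi$, independent of $\eta$ and $\beta$, that equals $1$ outside $D$, is negative at $\bar w$, and equals $\langle x-s,e_s\rangle$ near each gate $s$. It can be chosen so that $\chi:=\chi_0(\sqrt\beta\,\varphi)$ satisfies*
$$\mu(x)\,|\chi(x)-P\chi(x)|\le C\eta\beta^{d/2}\exp\big(-\beta\Delta-c_4\beta\operatorname{dist}(x,\mathcal S)^2\big),\qquad x\in D.$$

Put $\bar p_k:=\int\rho_k\chi$. Since $\chi=1$ on $A$, we have $\bar p_0=1$ and $\nu(h_k)\le\bar p_k\le p_k$. By (5.6), $\bar p_k=p_k+o(1)$ for $k\ge N$. Since $\chi=0$ outside $D$,
$$\bar p_k-\bar p_{k+1}=\int_Dh_k\,\mu\,(\chi-P\chi)\,dx. \tag{5.7}$$

Split $D$ according to the nearest gate $s$, and substitute $x=s+z/\sqrt\beta$. If $\|x-s\|>\theta$, then $\|z\|^2>K^2\kappa$, so $C_3\kappa\le c_4\|z\|^2/2$. The two bounds in Proposition 10(i) thus combine to give
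$$h_k(x)\le C\exp\big(\kappa J_s+C\alpha+c_4\|z\|^2/2\big).$$
By Lemma 11, the integrand in the variable $z$ is bounded in absolute value by
$$C\eta\, e^{-\beta\Delta+\kappa J_s+C\alpha}e^{-c_4\|z\|^2/2}.$$
In particular,
$$|\bar p_k-\bar p_{k+1}|\le Ce^{C\alpha}\eta\Lambda\qquad\text{for all }k\ge0. \tag{5.8}$$

Now let $\alpha\to0$. Fix $z$ and put $t=\langle z,e_s\rangle$. The third derivatives of $\chi$ are $O(\beta^{3/2})$, and $\mathbf E_x\|W_1-x\|^3=O((\eta/\beta)^{3/2})$. Taylor's formula and (5.3) give
$$\eta^{-1}(P\chi-\chi)(x)\to\chi_0''(t)+\lambda_st\chi_0'(t),$$
$$\beta^{-d/2}e^{\beta\Delta}\mu(x)\to\frac{\sqrt{\det H}}{(2\pi)^{d/2}}\,e^{-\langle z,H_sz\rangle/2}.$$
Also $q_s(z)\to\Phi(-\sqrt{\lambda_s}\,t)$. We may therefore use Proposition 10(ii) and dominated convergence in (5.7).

The Gaussian integral over the directions orthogonal to $e_s$ equals $(2\pi)^{(d-1)/2}\sqrt{\lambda_s/|\det H_s|}$. Along $e_s$, integration by parts gives
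$$-\int_{\mathbb R}\Phi(-\sqrt{\lambda_s}\,t)\,\big(e^{\lambda_st^2/2}\chi_0'(t)\big)'\,dt=-\sqrt{\frac{\lambda_s}{2\pi}}\int_{\mathbb R}\chi_0'(t)\,dt=\sqrt{\frac{\lambda_s}{2\pi}} .$$
The product of these two integrals with $(2\pi)^{-d/2}\sqrt{\det H}$ is $c_s$. Summing over the gates, we conclude that if $\alpha\to0$, then
$$\bar p_k-\bar p_{k+1}=\eta\Lambda\,(\bar p_k+o(1))\qquad\text{uniformly in }k\ge2N. \tag{5.9}$$

### 5.5 Completing the proof

By Lemma 8 and the Markov property,
$$\mathbf P_x[\tau>N+k]\le\mathbf P_\nu[\tau>k]+o(1)\qquad(\|x\|\le R,\ k\ge0). \tag{5.10}$$
Equality holds, up to $o(1)$, for $x$ in a compact subset of $\mathcal V$.

To pass from probabilities to expectations, we use the following implication for $N'\ge N$:
$$\sup_{\|x\|\le R}\mathbf P_x[\tau>N']\le\frac1{4C_2}\quad\Longrightarrow\quad\mathbf P_x[\tau>2jN']\le2^{-j}\Psi(x)\ \text{ for all }x,j. \tag{5.11}$$
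Since $R^2\ge4C_2$, the hypothesis gives $\mathbf P_x[\tau>N']\le\Psi(x)/(4C_2)$ for every $x$. By (5.1),
$$\mathbf E_x[\Psi(W_{2N'});\tau>2N']\le e^{-m_0\eta N'}\mathbf E_x\Psi(W_{N'})+C_2\mathbf P_x[\tau>N']\le\tfrac12\Psi(x).$$
Iterating proves (5.11).

*Parts (a) and (b).* Since $N\eta\Lambda\to0$, (5.8) gives $\bar p_{2N}=1-o(1)$. Solving the recursion (5.9), we find $p_k=e^{-k\eta\Lambda}+o(1)$ uniformly in $k$. The errors add up to $o(1)$ because $\sum_j\eta\Lambda(1-\eta\Lambda)^j=1$.

As $\Lambda^{-1}\le Ce^{\beta\Delta}$, (5.2) lets us replace $\sigma$ by $\tau$ at times of order $1/(\eta\Lambda)$. The equality case of (5.10) then gives the limit law. By (5.10), the hypothesis of (5.11) holds with $N'=\lceil C/(\eta\Lambda)\rceil$ for a large constant $C$. Hence $\Lambda\eta\tau$ is uniformly integrable, and its mean tends to one.

*Part (c).* By (5.8), $p_k\ge\frac12$ for $k\le ce^{-C\alpha}/(\eta\Lambda)$. Since $\tau\ge\sigma$, the equality case of (5.10) gives
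$$\eta\,\mathbf E_w\tau\ge ce^{-C\alpha}/\Lambda.$$

For the upper bound, take $\delta=1/(8C_2)$ and a gate $s$ with $J_s=J$. On $\mathsf B(s,\beta^{-1/2})$ we have $\mu\ge c\beta^{d/2}e^{-\beta\Delta}$, and $\mathbf P_x[\sigma\le N]\ge c$ by Lemma 8(iii). Whenever $k\ge2N$ and $p_k\ge\delta$, Proposition 10(iii) therefore yields
$$p_k-p_{k+N}\ge\int_{\mathsf B(s,\beta^{-1/2})}\rho_k(x)\,\mathbf P_x[\sigma\le N]\,dx\ge c\beta^{-1}e^{-C\alpha}\Lambda .$$
Hence $p_k<\delta$ for some $k\le CN\beta e^{C\alpha}/\Lambda$. For small $\eta_0$ and large $\beta$, this $k$ satisfies $k\eta\le e^{\beta(\Delta+1)}$. By (5.2) and (5.10), we may apply (5.11) with $N'=N+k$. This gives
$$\eta\,\mathbf E_w\tau\le C\beta(\log\beta)e^{C\alpha}/\Lambda.$$
Finally, $\alpha\le2\beta\eta^3+1$ and $\log\Lambda=-\beta(\Delta-\eta^2J)+O(1)$. The two bounds prove (c). ∎

## References

- J. Altschuler and K. Talwar (2022). Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629.
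- W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos (2025). The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. arXiv:2503.16398.
- W. Beckner (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102.
- N. Berglund (2023). Reducing metastable continuous-space Markov chains to Markov chains on a finite set. arXiv:2303.12624.
- N. Berglund and B. Gentz (2003). Geometric singular perturbation theory for stochastic differential equations. *J. Differential Equations* 191.
- J.-F. Bony, F. Hérau and L. Michel (2015). Tunnel effect for semiclassical random walks. *Anal. PDE* 8.
- F. Bouchet and J. Reygner (2016). Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes. *Ann. Henri Poincaré* 17.
- A. Bovier, M. Eckhoff, V. Gayrard and M. Klein (2004). Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6.
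- J. Demaeyer and P. Gaspard (2013). Trace formula for activated escape in noisy maps. arXiv:1307.3461.
- X. Gao, M. Gürbüzbalaban and L. Zhu (2020). Breaking reversibility accelerates Langevin dynamics for global non-convex optimization. *NeurIPS*; arXiv:1812.07725.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan (2017). How to escape saddle points efficiently. *ICML*.
- M. Katsoulakis, Y. Pantazis and L. Rey-Bellet (2014). Measuring the irreversibility of numerical schemes for reversible stochastic differential equations. *ESAIM: M2AN* 48.
- Y. Kifer (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.* 40.
- Y. Kifer (1990). A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.* 18.
- H. A. Kramers (1940). Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica* 7.
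- C. Landim and I. Seo (2018). Metastability of nonreversible random walks in a potential field and the Eyring–Kramers transition rate formula. *Comm. Pure Appl. Math.* 71.
- J. Lee and I. Seo (2022). Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring–Kramers formula. *Probab. Theory Related Fields* 182.
- S. Mei, Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.
- P. Reimann and P. Talkner (1991). Invariant densities for noisy maps. *Phys. Rev. A* 44.
- P. Reimann and P. Talkner (1995). Escape rates for noisy maps. *Phys. Rev. E* 51.
- G. Roberts and R. Tweedie (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.
- B. Tzen, T. Liang and M. Raginsky (2018). Local optimality and generalization guarantees for the Langevin algorithm via empirical metastability. *COLT*; arXiv:1802.06439.
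- Y. Wang and L. Zhu (2026). An Eyring–Kramers law for the hypoelliptic third-order Langevin diffusion. arXiv:2607.20882.
- *The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential* (2026). arXiv:2612.22087.

## Appendix A. Proof of Lemma 6

We use the sharp Young inequality (Beckner, 1975). If $1\le p,q,r\le\infty$ and $1/p+1/q=1+1/r$, then
$$\|u*v\|_{L^r}\le(a_pa_q/a_r)^d\|u\|_{L^p}\|v\|_{L^q}.$$
Here $a_p^2=p^{1/p}/(p')^{1/p'}$, $p'$ is the conjugate exponent, and $a_1=a_\infty=1$.

One step of (1.1) has two parts. It first pushes the density forward by $x\mapsto x-\eta\nabla F(x)$. This is a diffeomorphism with Jacobian at least $(1-\eta M)^d$, so it multiplies each $L^p$ norm by at most $(1-\eta M)^{-d}$. The step then convolves with the density $\phi$ of $\zeta_0$. For $q'=\ell$, a Gaussian integral gives
$$a_q^d\|\phi\|_{L^q}=(4\pi\eta\ell/\beta)^{-d/(2\ell)}.$$

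For $k\ge\ell+1$, the variable $W_{k-\ell}$ has a density. Apply Young's inequality over the next $\ell$ steps, with exponents whose reciprocals are $1-j/\ell$ for $j=0,\dots,\ell$. The ratios $a_p/a_r$ telescope to one. So the density of $W_k$ is at most
$$(1-\eta M)^{-d\ell}(4\pi\eta\ell/\beta)^{-d/2}\le C\beta^{d/2}.$$
For the second assertion, each of the first $\ell$ steps multiplies the supremum of the density by at most $(1-\eta M)^{-d}$. ∎

## Appendix B. Proof of Lemma 9

**The stopping time.** For $y\in\mathsf B(\bar w,r_0)\setminus A_0$ and $R_0$ large,
$$\mathbf E_y\|W_1-\bar w\|^2\le(1-\eta m/2)^2\|y-\bar w\|^2+2d\eta/\beta\le(1-\eta m/2)\|y-\bar w\|^2 .$$
The probability of staying in this annulus for $k$ steps is therefore at most $C\beta e^{-m\eta k/2}$. Combining this with Theorem 2, we see that from any $x\in D$ the chain hits $A_0\cup D^c$ within $C\eta^{-1}\log\beta$ steps, with probability at least $1-1/\beta$.

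The Markov property now gives $\mathbf P_x[\eta\omega>t]\le\beta^Ce^{-ct}$. Integrating and using Jensen's inequality, we get, with a smaller $c$,
$$\mathbf E_xe^{a\eta\omega}\le\beta^{Ca},\qquad0\le a\le c. \tag{B.1}$$

**Exponential moments.** Define
$$Q_1:=\eta\sum_{k<\omega}\|g_k\|^2,\qquad Q_2:=\eta\sum_{k<\omega}\|g_k\|^2\|\xi_k\|,\qquad Q_3:=\beta\sum_{k<\omega}\big(\|\zeta_k\|^2\wedge\|\zeta_k\|^3\big).$$
We claim that, uniformly in $x\in D$ and for $a\ge0$,
$$\begin{aligned}\mathbf E_xe^{aQ_1}&\le e^{Ca}&&\text{if }a\le c\beta,\\ \mathbf E_xe^{aQ_2}&\le e^{C(a+a^2)}&&\text{if }a+a^2\le c\beta,\\ \mathbf E_xe^{aQ_3}&=1+o(1)&&\text{if }a\text{ is fixed and }16a\eta_0\le1.\end{aligned}\tag{B.2}$$

Let $\mathcal F_k$ be the history up to time $k$. Suppose that $X_k$ is $\mathcal F_{k+1}$-measurable, $B_k$ is $\mathcal F_k$-measurable, and $\mathbf E[e^{2X_k}\mid\mathcal F_k]\le e^{B_k}$. Optional stopping for a nonnegative supermartingale and the Cauchy–Schwarz inequality give
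$$\mathbf E\exp\sum_{k<\omega}X_k\le\Big(\mathbf E\exp\sum_{k<\omega}B_k\Big)^{1/2}. \tag{B.3}$$

For $Q_1$, smoothness and $\eta M\le\frac14$ give
$$X_k:=a\big(F(W_{k+1})-F(W_k)+\tfrac\eta2\|g_k\|^2\big)\le a\big(-\tfrac\eta4\|g_k\|^2+\langle g_k,\zeta_k\rangle+M\|\zeta_k\|^2\big).$$
Put $u:=8aM\eta/\beta$. For $a\le\beta/16$, a Gaussian integral yields
$$\mathbf E[e^{2X_k}\mid\mathcal F_k]\le(1-u)^{-d/2}\exp\Big(\Big(\frac{4a^2}{\beta(1-u)}-\frac a2\Big)\eta\|g_k\|^2\Big)\le e^{Ca\eta/\beta}.$$
As $F$ is bounded below, $\sum_{k<\omega}X_k\ge aQ_1/2-Ca$. Now (B.3) and (B.1) give the first claim.

For $Q_2$, Gaussian concentration gives $\mathbf Ee^{t\|\xi_k\|}\le e^{t\sqrt d+t^2/2}$ for $t\ge0$. Since $g_k$ is bounded for $k<\omega$, we may take $B_k=C(a+a^2)\eta\|g_k\|^2$ in (B.3) and apply the first claim.

For $Q_3$, the inequality $e^t\le1+te^t$ gives
$$\mathbf E\exp\big(2a\beta(\|\zeta_k\|^2\wedge\|\zeta_k\|^3)\big)\le1+2a\beta\,\mathbf E\big[\|\zeta_k\|^3e^{4a\eta\|\xi_k\|^2}\big]\le e^{C_a\eta/\sqrt\beta}.$$
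Again (B.3) and (B.1) apply. This proves (B.2).

**A first bound on the weight.** Put $\phi(t)=F(x+ty)$. The trapezoidal error formula reads
$$\mathcal E(x,x+y)=\frac12\int_0^1t(1-t)\phi'''(t)\,dt. \tag{B.4}$$
Hence $|\mathcal E(x,x+y)|\le L\|y\|^3/12$ under (A.1). If $W_k$ and $W_{k+1}$ both lie in $D$, then $g_k$ and $\zeta_k$ are bounded. Therefore
$$S^*\le C(\kappa Q_1+Q_3).$$
Since $\kappa\le\eta_0^2\beta$, (B.2) and the Cauchy–Schwarz inequality complete the proof of (i). They also prove (ii) under the convention for part (a), with $\mathcal R=C(\kappa Q_1+Q_3)$.

For the rest of the proof, assume (A.4). Recall that $\eta\le\theta$, and that $\theta$ can be made as small as needed by the choice of $\eta_0$ and $\beta_0$.

**Following the flow line.** Let $s$ be a gate and $W_0\in\mathsf B(s,\theta)$. Suppose that $G_\theta$ holds and that $W_j\in\mathsf B(\bar w,\theta)$ for some $j\le\beta/\eta$. We claim that some time shift $\gamma$ of $\gamma_s$ satisfies
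$$\|W_k-\gamma(k\eta)\|\le C\theta,\qquad0\le k\le j. \tag{B.5}$$

Fix a small constant $r_1>0$, and let $k_0\le j$ be the first index with $\|V_{k_0}-s\|>r_1$. Then $\|V_{k_0}-s\|\le2r_1$. The local unstable manifold of the gradient flow at $s$ is a $C^1$ graph over the line $s+\mathbb Re_s$, tangent to it at $s$. We can therefore choose a solution $\gamma$ on this manifold, possibly constant, with $\langle V_{k_0}-\gamma(k_0\eta),e_s\rangle=0$. It satisfies $\|\gamma(t)-s\|\le Cr_1$ for $t\le k_0\eta$.

Put $u_k:=V_k-\gamma(k\eta)$ and $u^*:=\max_{k\le k_0}\|u_k\|$. The one-step Euler error along $\gamma$ is $O(\eta^2)$, so
$$u_{k+1}=(I-\eta H_s)u_k+\eta v_k,\qquad\|v_k\|\le C(r_1u^*+\theta)\quad(k<k_0).$$
Let $\perp$ denote projection orthogonal to $e_s$. Tangency and $\|V_0-s\|\le\theta$ give
$$\|u_0^\perp\|\le\theta+\tfrac14\|\gamma(0)-s\|\le2\theta+\tfrac14u^*.$$
Solve the recursion forward from time $0$ for $u_k^\perp$, and backward from time $k_0$ for $\langle u_k,e_s\rangle$. Each is a contraction in its direction of time, with factor at most $1-c\eta$. Thus
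$$u^*\le\tfrac14u^*+C(r_1u^*+\theta),$$
and so $u^*\le C\theta$ if $r_1$ is small enough.

In particular, $\|\gamma(k_0\eta)-s\|\ge r_1/2$, so $\gamma$ is not constant. Moreover, $F(V_{k_0})\le\Delta-c$, and $V_{k_0}$ lies in the same component of $\{F<\Delta\}$ as $\gamma$. Since $V_j\in\mathcal V$, (D2) shows that this component is $\mathcal V$. Hence $\gamma$ is a shift of $\gamma_s$.

By (A.4), $\gamma$ enters $\mathsf B(\bar w,r_0/2)$ within a bounded time after $k_0\eta$. Gronwall's inequality extends $\|u_k\|\le C\theta$ to that time. Afterwards both paths stay in $\mathsf B(\bar w,r_0)$, where $\|u_{k+1}\|\le(1-\eta m/2)\|u_k\|+C\eta\theta$. This proves (B.5).

**Identifying the weight.** Define
$$\Gamma(x):=-\tfrac1{12}\nabla^3F(x)[\nabla F(x),\nabla F(x),\nabla F(x)].$$
By (B.4), $\mathcal E(x,x+y)=\frac1{12}\nabla^3F(x)[y,y,y]+O(\|y\|^4)$ on bounded sets. Substitute $y=-\eta g_k+\zeta_k$. For a step with both ends in $D$, we get
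$$|\mathcal E(W_k,W_{k+1})-\eta^3\Gamma(W_k)|\le C\big(\eta^4\|g_k\|^2+\eta^2\|g_k\|^2\|\zeta_k\|+\|\zeta_k\|^3\big).$$
Therefore, for $j\le\omega$ with $j<\sigma$,
$$\Big|S_j-\kappa\eta\sum_{k<j}\Gamma(W_k)\Big|\le C\big(\beta\eta^3Q_1+\sqrt{\beta\eta^3}\,Q_2+Q_3\big). \tag{B.6}$$

We next show that, under the conditions of (ii),
$$\Big|\eta\sum_{k<j}\Gamma(W_k)-J_v\Big|\le C\theta(1+Q_1). \tag{B.7}$$
If $v=\bar w$, then (D1) gives $\|g_k\|\le C\theta$. Hence $|\Gamma(W_k)|\le C\theta\|g_k\|^2$, and (B.7) follows.

If $v=s$ is a gate, take $\gamma$ from (B.5). On bounded sets,
$$|\Gamma(x)-\Gamma(y)|\le C\|x-y\|\big(\|\nabla F(x)\|^2+\|\nabla F(y)\|^2\big).$$
Since $\dot\gamma$ decays exponentially at both ends, replacing $W_k$ by $\gamma(k\eta)$ changes the sum in (B.7) by at most $C\theta(1+Q_1)$. The resulting Riemann sum is within $C\eta$ of $\int_0^{j\eta}\Gamma(\gamma)\,dt$, because $(\Gamma\circ\gamma)'$ is integrable. As $|\Gamma(\gamma)|\le C\|\dot\gamma\|^2$, the integrals over $t<0$ and $t>j\eta$ contribute at most
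$$C\big(\Delta-F(\gamma(0))+F(\gamma(j\eta))\big)\le C\theta^2.$$
Finally, $\ddot\gamma=-\nabla^2F(\gamma)\dot\gamma$ implies
$$\frac d{dt}\big\langle\dot\gamma,\nabla^2F(\gamma)\dot\gamma\big\rangle=12\,\Gamma(\gamma)-2\|\ddot\gamma\|^2 .$$
Integrating over $\mathbb R$ gives $\int_{\mathbb R}\Gamma(\gamma)\,dt=J_s$. This proves (B.7).

We have $\kappa\theta_0=12(\beta\eta^3)^{2/3}\beta^{-1/6}\sqrt{\log\beta}$, so $\kappa\theta\le C\alpha$. By (B.6) and (B.7), we may take
$$\mathcal R:=C\big(\alpha(1+Q_1)+\sqrt{\beta\eta^3}\,Q_2+Q_3\big).$$
The ratio $\alpha/\beta$ is small when $\eta_0$ is small. Hölder's inequality and (B.2) then give $\mathbf E_xe^{\mathcal R}\le(1+o(1))e^{C\alpha}$. ∎

## Appendix C. Proof of Lemma 11

**The gates.** Let $\Omega:=\{F\le\Delta\}$, and let $\mathcal V'$ be the closure of $\Omega\setminus\overline{\mathcal V}$. A point $x\in\partial\mathcal V$ has $F(x)=\Delta$ and is not a local minimum. By the implicit function theorem or the Morse lemma, it has a neighborhood in which $\{F<\Delta\}$ is dense in $\Omega$.

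In a suitable such neighborhood, $\{F<\Delta\}$ is connected unless $x$ is a critical point of index one. In that case it has two components. They are separated by the hyperplane through $x$ orthogonal to the unstable direction, on which $F>\Delta$ near $x$ except at $x$ itself. It follows that
$$\overline{\mathcal V}\cap\mathcal V'=\mathcal S.$$

If $\mathcal S$ were empty, $\overline{\mathcal V}$ would have a bounded open neighborhood that contains no other local minimum and has $F>\Delta$ on its boundary. This contradicts the definition of $\Delta$. So gates exist.

**Construction of $\varphi$.** Cover $\mathbb R^d$ by small disjoint open balls in $D$ around the gates, together with the open sets $D\setminus\mathcal V'$ and $\mathbb R^d\setminus\overline{\mathcal V}$. On these sets take the functions $\langle x-s,e_s\rangle$, $-1$ and $+1$, respectively. Glue them with a subordinate smooth partition of unity.

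The resulting function $\varphi$ equals $1$ outside $D$ and $\langle x-s,e_s\rangle$ near each gate. It is negative on $\overline{\mathcal V}\setminus\mathcal S$ and positive on $\mathcal V'\setminus\mathcal S$. Hence $F>\Delta$ on $\{\varphi=0\}\setminus\mathcal S$. Taylor's formula near the gates and compactness elsewhere give
$$F(x)-\Delta\ge c\operatorname{dist}(x,\mathcal S)^2-C\varphi(x)^2,\qquad x\in\overline D.$$

Put $r:=\sqrt\beta\operatorname{dist}(x,\mathcal S)$ and $t:=\sqrt\beta\,\varphi(x)$. Since $\sqrt\beta\,\|\nabla F(x)\|\le Mr$, for small $\eta_0$ we obtain
$$\mu(x)\le C\beta^{d/2}\exp(-\beta\Delta-3c_4r^2+C_4t^2), \tag{C.1}$$
where $c_4,C_4>0$ depend only on $F$, $D$ and $\varphi$.

**The estimate.** Let $L_\varphi$ be the Lipschitz constant of $\varphi$. Suppose first that $|t|\le4+4\eta ML_\varphi r$. For small $\eta_0$ we then have $C_4t^2\le C+c_4r^2$. Also $\|\nabla\chi\|\le C\sqrt\beta$ and $\|\nabla^2\chi\|\le C\beta$, so
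$$|P\chi-\chi|(x)\le C\eta\sqrt\beta\,\|\nabla F(x)\|+C\beta\big(\eta^2\|\nabla F(x)\|^2+2d\eta/\beta\big)\le C\eta(1+r^2).$$
Together with (C.1), this gives the claim.

Suppose now that $|t|>4+4\eta ML_\varphi r$. For $\chi(W_1)$ to differ from $\chi(x)$, we need $\sqrt\beta\,|\varphi(W_1)-\varphi(x)|\ge|t|-1$. This forces $L_\varphi\sqrt{2\eta}\,\|\xi_0\|\ge\frac34|t|$. Since $|t|>4$ and $\eta_0$ is small,
$$|P\chi-\chi|(x)\le Ce^{-ct^2/\eta}\le C\eta\,e^{-C_4t^2}.$$
Combining this with (C.1) completes the proof. ∎
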